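\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\title{Cooperation as the unique Nash equilibrium in a ten-strategy quantum game extension of the Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies extensions of the Prisoner's Dilemma in the maximally entangled Eisert-Wilkens-Lewenstein scheme, in which both players are restricted to one finite set of unitary strategies containing the two classical ones. We call the set permissible if every relabelling of the classical strategies extends to an isomorphism of the extended games. We construct a permissible set of ten strategies, independent of the payoffs, for which every Prisoner's Dilemma has exactly one Nash equilibrium, pure or mixed. This equilibrium is strict and yields mutual cooperation with certainty. Two impossibility results show that the construction is optimal. Every permissible set of at most nine strategies admits, for some Prisoner's Dilemma, a Nash equilibrium that is not fully cooperative. Moreover, no finite permissible set makes all correlated equilibria of all Prisoner's Dilemmas fully cooperative.
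\end{abstract}

\noindent\textbf{Keywords:} Prisoner's Dilemma, Eisert-Wilkens-Lewenstein scheme, permissible extension, uniqueness of Nash equilibrium, correlated equilibrium

\section{Introduction}

A quantum extension of a classical game gives the players new strategies, and its value is usually judged by the Nash equilibria (NE) of the enlarged game. In the Eisert-Wilkens-Lewenstein (EWL) scheme \cite{EWL} the strategies are unitary operations on two entangled qubits, and the equilibria depend strongly on which operations are admitted \cite{BH,FH}. Fr\k{a}ckiewicz \cite{F} proposed a test for this choice: classical games that differ only in the order of their strategies should have isomorphic extensions.

The usual benchmark is the Prisoner's Dilemma (PD). In its standard form the only NE gives each player the payoff $1$, although mutual cooperation would give $3$. The two-parameter strategy set of \cite{EWL} supports a cooperative equilibrium, but it fails the isomorphism test \cite{F}. So does the extension by the ``magic strategy'' of \cite{EWL} alone \cite{FS}. The whole group $\mathsf{SU}(2)$ passes the test and has mixed equilibria with the payoff $5/2$ \cite{EW}, but it has no cooperative equilibrium \cite{BH}.

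Finite extensions that pass the test were examined in a series of papers. Fr\k{a}ckiewicz and Szopa \cite{FS} found a three-strategy extension with a unique NE, whose payoff in the standard PD is $9/4$. Five classes of four-strategy extensions were given in \cite{FGS}. The work closest to ours is that of Fr\k{a}ckiewicz, Gorczyca-Goraj, Grzanka, Nowakowska and Szopa \cite{FGGNS}, who studied the pure NE of these classes for a general PD. In the standard PD they obtained equal payoffs of at most $5/2$, and they asked whether mixed equilibria can come closer to the Pareto-optimal value. Their analysis also shows two further difficulties. The best equilibria exist only for certain payoffs, and they coexist with other equilibria.

The aim of this paper is to determine how far these results can be improved when more strategies are allowed and invariance is retained. We ask for a single strategy set that serves every PD and leaves no equilibrium, pure or mixed, other than mutual cooperation. This is the requirement of full implementation in the sense of mechanism design \cite{M}. Throughout, the entanglement is maximal and both players use the same finite set. We call this set permissible if each relabelling of the classical strategies extends to an isomorphism of the extended games.

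We prove that a permissible set meeting the requirement exists and that its least possible size is exactly ten. Six of the strategies are forced, up to one symmetry. They suffice on their own precisely when the gain from defecting against a defector is less than three times the gain from defecting against a cooperator. We also prove that no finite permissible set meets the same requirement with correlated equilibria in place of NE. The construction rests on the fact that an exchange of one player's classical strategies can be compensated by transforming the unitary strategies of \emph{both} players. The criterion of \cite{FGS} transforms the strategies of one player only, and this rules out cooperation.

The paper has five sections. Section~2 recalls the PD and the EWL scheme and expresses the payoffs through rotation matrices. Section~3 defines the ten strategies and proves that they form a permissible set. Section~4, in four subsections, treats the ten-strategy extension, its six-strategy part, the lower bound and correlated equilibria. Section~5 concludes.

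\section{Preliminaries}

We consider finite symmetric two-player games. Such a game is given by a strategy set $\cS$ and a function $u$, where $u(V,V')$ is the payoff of a player who uses $V$ against $V'$. A mixed strategy is a probability distribution $\sigma$ on $\cS$, and $u(V,\sigma)=\sum_{V'}\sigma(V')u(V,V')$.

\begin{definition}
A strategy $V\in\cS$ is a \emph{best reply} to $\sigma$ if it maximizes $u(\cdot,\sigma)$ on $\cS$. A pair $(\sigma_1,\sigma_2)$ of mixed strategies is a \emph{NE} if every strategy that one player uses with positive probability is a best reply to the mixed strategy of the other. A pure NE is \emph{strict} if both best replies are unique.
\end{definition}

\begin{theorem}[Nash \cite{N}]\label{nash}
Every finite symmetric two-player game has a NE of the form $(\sigma,\sigma)$.
\end{theorem}

Positive affine transformations of the classical payoffs do not change preferences in the EWL scheme \cite[Proposition~1]{FGGNS}. Following \cite{FGGNS}, we therefore write the general PD as
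\begin{equation}\label{PD}
\Gamma=\begin{pmatrix}(r,r)&(0,1)\\(1,0)&(p,p)\end{pmatrix},\qquad 0<p<r<1,\quad r>\tfrac12 .
\end{equation}
The first strategy is cooperation ($C$) and the second is defection ($D$). Let $s_i=1$ if player $i$ cooperates and $s_i=-1$ otherwise. The payoff of player 1 is then $m-as_1+bs_2+cs_1s_2$, where
\begin{equation}
m=\frac{1+r+p}{4},\qquad a=\frac{1-r+p}{4},\qquad b=\frac{1+r-p}{4},\qquad c=\frac{r+p-1}{4}.
\end{equation}
The conditions in (\ref{PD}) become
\begin{equation}\label{abc}
|c|<a<b,\qquad b-a+2c>0 .
\end{equation}

\begin{example}
The standard PD
\begin{equation}\label{standard}
\begin{pmatrix}(3,3)&(0,5)\\(5,0)&(1,1)\end{pmatrix}
\end{equation}
is five times the game (\ref{PD}) with $r=3/5$ and $p=1/5$. For this game $(m,a,b,c)=\frac1{20}(9,3,7,-1)$.
\end{example}

In the EWL scheme each player chooses an operator
\begin{equation}
U(\theta,\alpha,\beta)=\begin{pmatrix}e^{i\alpha}\cos\frac\theta2& ie^{i\beta}\sin\frac\theta2\\[2pt] ie^{-i\beta}\sin\frac\theta2& e^{-i\alpha}\cos\frac\theta2\end{pmatrix}\in\mathsf{SU}(2).
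\end{equation}
We identify $V$ with $-V$, since they differ by a global phase. The classical strategies are $C=U(0,0,0)$ and $D=U(\pi,0,0)$. If the players choose $V=U(\theta_1,\alpha_1,\beta_1)$ and $V'=U(\theta_2,\alpha_2,\beta_2)$, the probabilities $P_{CC},P_{DC},P_{CD},P_{DD}$ of the classical outcomes are the squares of the following numbers \cite[Eq.~(6)]{FGGNS}:
\begin{equation}\label{amplitudes}
\begin{aligned}
A_{CC}&=\cos(\alpha_1+\alpha_2)\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2+\sin(\beta_1+\beta_2)\sin\tfrac{\theta_1}2\sin\tfrac{\theta_2}2,\\
A_{DC}&=\sin(\alpha_1-\beta_2)\cos\tfrac{\theta_1}2\sin\tfrac{\theta_2}2+\cos(\alpha_2-\beta_1)\sin\tfrac{\theta_1}2\cos\tfrac{\theta_2}2,\\
A_{CD}&=\cos(\alpha_1-\beta_2)\cos\tfrac{\theta_1}2\sin\tfrac{\theta_2}2+\sin(\alpha_2-\beta_1)\sin\tfrac{\theta_1}2\cos\tfrac{\theta_2}2,\\
A_{DD}&=\sin(\alpha_1+\alpha_2)\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2-\cos(\beta_1+\beta_2)\sin\tfrac{\theta_1}2\sin\tfrac{\theta_2}2.
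\end{aligned}
\end{equation}
We write $P(V,V')=(P_{CC},P_{DC},P_{CD},P_{DD})$, always in this order. The \emph{extension} of a classical game by a set $\cS$ is the game in which both players choose from $\cS$ and receive their expected classical payoffs. Exchanging the players exchanges $P_{DC}$ and $P_{CD}$, so every extension of the PD is symmetric.

As observed by Landsburg \cite{L}, the EWL amplitudes are the coordinates of a product of quaternions. We use this idea in the following form. Assign to $V=U(\theta,\alpha,\beta)$ the unit quaternion
\begin{equation}
q=q_0+q_1\qi+q_2\qj+q_3\qk=\cos\tfrac\theta2\cos\alpha+\qi\sin\tfrac\theta2\cos\beta-\qj\sin\tfrac\theta2\sin\beta-\qk\cos\tfrac\theta2\sin\alpha
\end{equation}
and its rotation matrix
\begin{equation}\label{M}
M(V)=\begin{pmatrix}
q_0^2+q_1^2-q_2^2-q_3^2&2(q_1q_2-q_0q_3)&2(q_1q_3+q_0q_2)\\
2(q_1q_2+q_0q_3)&q_0^2-q_1^2+q_2^2-q_3^2&2(q_2q_3-q_0q_1)\\
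2(q_1q_3-q_0q_2)&2(q_2q_3+q_0q_1)&q_0^2-q_1^2-q_2^2+q_3^2
\end{pmatrix}.
\end{equation}
Each of $\pm q$ and $M(V)$ determines the strategy, and we sometimes write $q$ in place of $V$. Thus $C=1$ and $D=\qi$. We denote the rows of $M(V)$ by $x,y,z$ and those of $M(V')$ by $x',y',z'$. They are orthonormal, with $z=x\times y$. Let $q^\tau=q_0+q_2\qi+q_1\qj+q_3\qk$, so that $(qq')^\tau=q'^\tau q^\tau$. For $\xi,\eta\in\mathbb{R}^3$ put
\begin{equation}
\langle \xi,\eta\rangle=\xi_1\eta_2+\xi_2\eta_1+\xi_3\eta_3 .
\end{equation}

\begin{proposition}\label{frames}
Let $V,V'$ have the quaternions $q,q'$. The entries of $P(V,V')$ are the squared coordinates of $qq'^\tau$, and
\begin{equation}\label{moments}
\E s_1=\langle y,x'\rangle,\qquad \E s_2=\langle x,y'\rangle,\qquad \E s_1s_2=\langle z,z'\rangle .
\end{equation}
Hence the payoff in an extension of the PD is $u=m+v$, where
\begin{equation}\label{v}
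v(V,V')=-a\langle y,x'\rangle+b\langle x,y'\rangle+c\langle z,z'\rangle .
\end{equation}
\end{proposition}

\begin{proof}
Multiplying out and comparing with (\ref{amplitudes}) gives $qq'^\tau=A_{CC}+A_{DC}\qi+A_{CD}\qj-A_{DD}\qk$. By (\ref{M}), the diagonal of $M(qq'^\tau)$ is therefore $(\E s_2,\E s_1,\E s_1s_2)$. Let $G$ be the permutation matrix that exchanges the first two coordinates. The map $q\mapsto M(q)$ is multiplicative, and (\ref{M}) shows that $M(q'^\tau)=GM(q')^TG$. Thus $M(qq'^\tau)=M(q)GM(q')^TG$, and the diagonal of this matrix is $(\langle x,y'\rangle,\langle y,x'\rangle,\langle z,z'\rangle)$.
\end{proof}

The constant $m$ does not affect best replies, so we mostly work with $v$. We write $P^*=(P_{DC},P_{CC},P_{DD},P_{CD})$ for the distribution obtained from $P$ by reversing $s_1$. By Proposition~\ref{frames},
\begin{equation}\label{flip}
P(\qi q,q')=P(q,q')^* .
\end{equation}

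\section{A permissible ten-strategy quantum extension}

\begin{definition}\label{permissible}
A finite set $\cS$ of strategies containing $C$ and $D$ is \emph{permissible} if it has permutations $\pi_1,\pi_2$ such that $\pi_1$ exchanges $C$ and $D$, $\pi_2$ fixes $C$ and $D$, and
\begin{equation}\label{iso}
P(\pi_1V,\pi_2V')=P(V,V')^*\qquad\text{for all }V,V'\in\cS .
\end{equation}
\end{definition}

Condition (\ref{iso}) says that, for every classical $2\times2$ game, the exchange of its rows extends to a strong isomorphism of the extended games, that is, to a payoff-preserving pair of bijections of the strategy sets. The exchange of columns is then realized by $(\pi_2,\pi_1)$, and the exchange of both by composition. Letting the permutations depend on the classical game would give the same notion. Indeed, each of the finitely many pairs works on a linear subspace of games, and a real vector space is not a finite union of proper subspaces.

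The criterion of \cite[Proposition~2]{FGS} is sufficient for invariance. It corresponds to taking the identity for $\pi_2$ and the map $q\mapsto\qi q$, up to payoff equivalence, for $\pi_1$. In such an extension the outcome $CC$ cannot be certain in equilibrium, because by (\ref{flip}) player 1 could turn it into $DC$. We use instead the maps
\begin{equation}
\rho\colon U(\theta,\alpha,\beta)\mapsto U(\pi-\theta,\beta,\alpha),\qquad
\kappa\colon U(\theta,\alpha,\beta)\mapsto U(\theta,-\alpha,-\beta).
\end{equation}
An isomorphism that transforms the unitary strategies of both players appears, for a different purpose, in \cite[Example~5]{F}. In quaternion coordinates $\rho q=(q_1,q_0,q_3,q_2)$ and $\kappa q=(q_0,q_1,-q_2,-q_3)$, so $\rho$ and $\kappa$ are commuting involutions. Put
\[
V^{++}=V,\qquad V^{-+}=\rho V,\qquad V^{+-}=\kappa V,\qquad V^{--}=\rho\kappa V .
\]
Reading $e,f\in\{+,-\}$ as $\pm1$, we obtain from (\ref{M})
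\begin{equation}\label{signs}
M(V^{ef})=\begin{pmatrix}x_1&ef\,x_2&f\,x_3\\ f\,y_1&e\,y_2&y_3\\ ef\,z_1&z_2&e\,z_3\end{pmatrix}.
\end{equation}

\begin{proposition}\label{closed}
For all strategies $V,V'$ we have $P(\rho V,\kappa V')=P(V,V')^*$. Consequently, every finite set that contains $C$ and is closed under $\rho$ and $\kappa$ is permissible.
\end{proposition}

\begin{proof}
By (\ref{signs}), replacing $(V,V')$ with $(\rho V,\kappa V')$ preserves $\langle x,y'\rangle$ and changes the signs of $\langle y,x'\rangle$ and $\langle z,z'\rangle$. The three expectations (\ref{moments}) determine the distribution, so the effect is to reverse $s_1$. Finally, $\rho$ exchanges $C$ and $D$, while $\kappa$ fixes them.
\end{proof}

Our extension is generated by the two strategies
\begin{equation}
F=U\left(\tfrac\pi2,\tfrac\pi2,\tfrac{3\pi}4\right),\qquad
W=U\left(\arccos\left(-\tfrac13\right),\tfrac{3\pi}8,\tfrac{7\pi}8\right).
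\end{equation}
Here and below let $w=1/\sqrt2$. Formulas (\ref{M}) and (\ref{signs}) give
\begin{equation}\label{FW}
M(F^{ef})=\begin{pmatrix}-\frac12&\frac{ef}2&fw\\[3pt] \frac f2&-\frac e2&w\\[3pt] efw&w&0\end{pmatrix},\qquad
M(W^{ef})=\begin{pmatrix}\frac w3&efw&\frac{2f}3\\[3pt] \frac{fw}3&-ew&\frac23\\[3pt] \frac{4efw}3&0&-\frac e3\end{pmatrix}.
\end{equation}
We also write $C^+=C$ and $C^-=D$, so that $M(C^t)=\operatorname{diag}(1,t,t)$. By Proposition~\ref{closed}, the sets
\begin{equation}
\cS_6=\{C,D,F,F^{-+},F^{+-},F^{--}\},\qquad
\cS_{10}=\cS_6\cup\{W,W^{-+},W^{+-},W^{--}\}
\end{equation}
are permissible. Substituting (\ref{FW}) into (\ref{moments}) gives Table~\ref{tmoments}, which determines all the payoffs. In particular, the profile $(F,F)$ yields $CC$ with certainty.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Profile&$\E s_1$&$\E s_2$&$\E s_1s_2$\\ \hline\hline
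$(C^t,C^{t'})$&$t$&$t'$&$tt'$\\ \hline
$(F^{ef},C^t)$&$-\frac e2$&$-\frac t2$&$0$\\ \hline
$(W^{ef},C^t)$&$-ew$&$\frac{tw}3$&$-\frac{et}3$\\ \hline
$(F^{ef},F^{e'f'})$&$\frac14(e+e'ff'+2f')$&$\frac14(e'+eff'+2f)$&$\frac12(ef+e'f')$\\ \hline
$(F^{ef},W^{e'f'})$&$\frac w6(3e'ff'-e+4f')$&$\frac w6(3e'+eff'+4f)$&$\frac23e'f'$\\ \hline
$(W^{ef},W^{e'f'})$&$\frac16(e'ff'-e)+\frac49f'$&$\frac16(eff'-e')+\frac49f$&$\frac19ee'$\\ \hline
\end{tabular}
\caption{The extension by $\cS_{10}$. The payoff of player 1 is $m-a\E s_1+b\E s_2+c\E s_1s_2$. Exchanging the two strategies of a profile exchanges $\E s_1$ and $\E s_2$.}\label{tmoments}
\end{table}

\section{Nash equilibria of the permissible extensions of the Prisoner's Dilemma}

\begin{definition}
An equilibrium is \emph{cooperative} if it yields $CC$ with probability $1$. A set $\cS$ \emph{enforces cooperation} if, for every PD (\ref{PD}), every pure or mixed NE of the extension by $\cS$ is cooperative.
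\end{definition}

We first show that $\cS_{10}$ enforces cooperation, and then that no smaller permissible set does.

\subsection{Extension with ten strategies}

Fix a PD and a NE $(\sigma_1,\sigma_2)$ of its extension by $\cS_{10}$. We say that a strategy is \emph{used} if it has positive probability in $\sigma_1$ or in $\sigma_2$. We will exclude the nine strategies other than $F$ in turn. Table~\ref{tgains}, obtained from Table~\ref{tmoments} by subtraction, compares $F$ and $W$ with their images.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Row&$V,\ \widetilde V$&$V'=C^t$&$V'=F^{ef}$&$V'=W^{ef}$\\ \hline\hline
1&$F,\ F^{--}$&$a$&$b-\frac12(1+ef)a$&$\frac w3\big(4b+(1-3ef)a\big)$\\ \hline
2&$W,\ W^{--}$&$2wa-\frac23tc$&$\frac w3\big(4b-(3+ef)a\big)$&$\frac19\big(8b+3(1-ef)a+2ec\big)$\\ \hline\hline
3&$F,\ F^{+-}$&$0$&$\frac12\big((2+f)b-efa+2c\big)$&$\frac w3\big((4+f)b-3efa\big)$\\ \hline
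4&$W,\ W^{+-}$&$0$&$\frac13\big((4+3f)wb-efwa+4c\big)$&$\frac19\big((8+3f)b-3efa\big)$\\ \hline\hline
5&$F,\ F^{-+}$&$a$&$\frac12(fb-a+2c)$&$\frac w3(fb+a)$\\ \hline
6&$W,\ W^{-+}$&$2wa-\frac23tc$&$w(fb-a)+\frac43c$&$\frac19(3fb+3a+2ec)$\\ \hline
\end{tabular}
\caption{The payoff differences $v(V,V')-v(\widetilde V,V')$.}\label{tgains}
\end{table}

\begin{proposition}\label{step1}
The strategies $F^{--}$ and $W^{--}$ are not used.
\end{proposition}

\begin{proof}
Since $|c|<a<b$, all entries in rows 1 and 2 of Table~\ref{tgains} are positive. Both strategies are thus strictly dominated.
\end{proof}

\begin{proposition}\label{step2}
The strategies $F^{+-}$ and $W^{+-}$ are not used.
\end{proposition}

\begin{proof}
We first show that neither $\sigma_i$ is supported on $\{C,D\}$. Suppose that $\sigma_2$ is. Against $\sigma_2$, the strategy $D$ is strictly better than $C$. By rows 5 and 6, $F$ and $W$ are strictly better than $F^{-+}$ and $W^{-+}$, respectively. Together with Proposition~\ref{step1}, this shows that $\sigma_1$ is supported on $\{D,F,F^{+-},W,W^{+-}\}$. From Table~\ref{tmoments},
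\begin{equation}\label{Fclassical}
v(F,V')-v(C^t,V')=
\begin{cases}
\frac12(3b+a)+t(a+c)&\text{for }V'=D,\\[2pt]
\frac12\big(3b-(2+t)a+2c\big)&\text{for }V'=F,\\[2pt]
b+\frac12(1-t)a&\text{for }V'=F^{+-},\\[2pt]
\frac13\big(7wb-3wa+2c+t(wa+c)\big)&\text{for }V'=W,\\[2pt]
\frac13\big(6wb+4wa-2c+t(wa+c)\big)&\text{for }V'=W^{+-}.
\end{cases}
\end{equation}
By (\ref{abc}) and $5w>3$, all these numbers are positive for $t=\pm1$. So neither $C$ nor $D$ is a best reply to $\sigma_1$, a contradiction. The argument for $\sigma_1$ is the same.

Each player therefore gives positive probability to some non-classical strategy. Row 3 vanishes at $C$ and $D$, and it is positive at $F^{ef}$ and $W^{ef}$ whenever $(e,f)\neq(-,-)$. Hence $F$ is strictly better than $F^{+-}$ against both $\sigma_1$ and $\sigma_2$, and $F^{+-}$ is not used.

Row 4 also vanishes at $C$ and $D$. It is positive at every $W^{ef}$ and, since $6w>4$, at $F$ and $F^{-+}$. As $F^{+-}$ and $F^{--}$ are already excluded, $W^{+-}$ is not used either.
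\end{proof}

\begin{proposition}\label{step3}
The strategies $F^{-+}$ and $W^{-+}$ are not used.
\end{proposition}

\begin{proof}
By Propositions~\ref{step1} and \ref{step2}, every used strategy is classical or has $f=+$. At these strategies rows 5 and 6 are positive by (\ref{abc}). For the middle entry of row 6, note that
\[
w(b-a)+\tfrac43c=\tfrac23(b-a+2c)+\left(w-\tfrac23\right)(b-a)>0 .\qedhere
\]
\end{proof}

Only $C,D,F,W$ remain. With rows and columns in this order, the matrix of $v$ is
\begin{equation}\label{four}
\renewcommand{\arraystretch}{1.5}
\begin{pmatrix}
b-a+c&-a-b-c&\frac{a-b}2&-wb-\frac{wa+c}3\\
a+b-c&a-b+c&-\frac{a+b}2&-wb+\frac{wa+c}3\\
\frac{a-b}2&\frac{a+b}2&b-a+c&\frac{4wb-3wa+2c}3\\
wa+\frac{wb-c}3&wa-\frac{wb-c}3&\frac{3wb-4wa+2c}3&\frac{4b-4a+c}9
\end{pmatrix}.
\end{equation}
The strategies $C$ and $F$ form a coordination game, which could produce a mixed equilibrium. The purpose of $W$ is to prevent this.

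\begin{proposition}\label{step4}
Let $\sigma$ be supported on $\{C,D,F,W\}$, and let $C$ be a best reply to $\sigma$ in $\cS_{10}$. Then $\sigma(C)\geq\frac12$, $\sigma(F)>0$, and $F$ is not a best reply to $\sigma$.
\end{proposition}

\begin{proof}
Put $h=\frac32(b-a)+c$, which is positive by (\ref{abc}). In (\ref{four}), row $F$ minus row $C$ equals
\[
\left(-h,\quad h+3a,\quad h,\quad h+\left(\tfrac{7w}3-\tfrac32\right)b+\left(\tfrac32-\tfrac{2w}3\right)a\right).
\]
The last three entries are at least $h$. Hence $0\geq v(F,\sigma)-v(C,\sigma)\geq h(1-2\sigma(C))$, and $\sigma(C)\geq\frac12$.

Let $n=(n_C,n_D,n_F,n_W)$ be any vector such that $n_C>0$ and $n_C+n_V>0$ for all $V$ in the support of $\sigma$. Then
\begin{equation}\label{half}
\sum_V\sigma(V)n_V=(2\sigma(C)-1)n_C+\sum_{V\neq C}\sigma(V)(n_C+n_V)>0 .
\end{equation}
We apply this twice. First let $n$ be row $D$ minus row $C$:
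\begin{equation}\label{DC}
n=\left(2(a-c),\quad 2(a+c),\quad -a,\quad \tfrac23(wa+c)\right).
\end{equation}
The numbers $n_C$, $n_C+n_D$ and $n_C+n_W$ are positive. If $\sigma(F)=0$, then (\ref{half}) would make $D$ strictly better than $C$. Thus $\sigma(F)>0$.

Next let $n_V=4v(W,V)-v(C,V)-3v(F,V)$. Then
\begin{align*}
n_C&=\left(4w-\tfrac12\right)a+\left(\tfrac{4w}3+\tfrac12\right)b-\tfrac73c,\\
n_C+n_D&=(8w-1)a,\\
n_C+n_F&=\left(2-\tfrac{4w}3\right)a+\left(\tfrac{16w}3-2\right)b-\tfrac83c,\\
n_C+n_W&=\left(\tfrac{22w}3-\tfrac{41}{18}\right)a+\left(\tfrac{41}{18}-\tfrac{5w}3\right)b-\tfrac{32}9c .
\end{align*}
The second expression is positive. In the other three the coefficients of $a$ and $b$ are positive, and their sums are $\frac{16w}3>\frac73$, $4w>\frac83$ and $\frac{17w}3>\frac{32}9$. Since $|c|<a<b$, these expressions are positive too. By (\ref{half}),
\[
4v(W,\sigma)>v(C,\sigma)+3v(F,\sigma).
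\]
So $C$ and $F$ cannot both be best replies.
\end{proof}

\begin{theorem}\label{main}
For every PD (\ref{PD}), the profile $(F,F)$ is the only NE, pure or mixed, of the extension by the permissible set $\cS_{10}$. It is strict and cooperative, with the payoffs $(r,r)$.
\end{theorem}

\begin{proof}
Let $(\sigma_1,\sigma_2)$ be a NE. By Propositions~\ref{step1}--\ref{step3}, both strategies are supported on $\{C,D,F,W\}$. Suppose that $\sigma_1(C)>0$. Then $C$ is a best reply to $\sigma_2$, and Proposition~\ref{step4} gives $\sigma_2(C)>0$ and $\sigma_2(F)>0$. Hence both $C$ and $F$ are best replies to $\sigma_1$, which contradicts Proposition~\ref{step4}. The same holds with the players exchanged, so $C$ is not used.

By (\ref{Fclassical}), $F$ is strictly better than $D$ against $D$, $F$ and $W$, so $D$ is not used. Finally,
\begin{equation}\label{FoverW}
\begin{aligned}
v(F,F)-v(W,F)&=\tfrac16(b-a+2c)+\left(\tfrac56-w\right)(b-a)+\tfrac w3a>0,\\
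v(F,W)-v(W,W)&=\tfrac5{18}(b-a+2c)+\left(\tfrac{4w}3-\tfrac{13}{18}\right)(b-a)+\tfrac w3a>0,
\end{aligned}
\end{equation}
so $W$ is not used. Thus $\sigma_1=\sigma_2=F$.

Conversely, Table~\ref{tgains} at $V'=F$, together with (\ref{Fclassical}) and (\ref{FoverW}), shows that $F$ is the unique best reply to $F$.
\end{proof}

Every statement about best replies in this proof holds for all parameters satisfying (\ref{abc}). The conclusion therefore remains valid when the players have different parameters $(r_1,p_1)$ and $(r_2,p_2)$, each satisfying the inequalities in (\ref{PD}). The equilibrium payoffs are then $(r_1,r_2)$.

\begin{example}
For the standard PD (\ref{standard}), the payoffs of player 1 on $C,D,F,W$ are, to two decimal places,
\begin{equation}
\begin{pmatrix}
3&0&1.75&0.92\\
5&1&1&1.11\\
1.75&3.5&3&3.20\\
3.28&2.28&2.61&2.67
\end{pmatrix}.
\end{equation}
The unique NE of the extension by $\cS_{10}$ has the Pareto-optimal payoffs $(3,3)$.
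\end{example}

\subsection{Extension with six strategies}

The next result determines when $W$ and its images can be omitted.

\begin{proposition}\label{six}
The profile $(F,F)$ is the only NE of the extension of the PD (\ref{PD}) by $\cS_6$ if and only if $p<3(1-r)$.
\end{proposition}

\begin{proof}
For the vector (\ref{DC}) we have $n_C+n_F=a-2c=\frac14(3-3r-p)$.

Let $p<3(1-r)$. The proofs of Propositions~\ref{step1}--\ref{step3} exclude $F^{--}$, $F^{+-}$ and $F^{-+}$ in $\cS_6$ as well, since for these strategies they use only deviations to $D$ and $F$. If $C$ were a best reply to some $\sigma$ supported on $\{C,D,F\}$, comparison with $F$ would give $\sigma(C)\geq\frac12$ as before. Then (\ref{half}) would make $D$ strictly better than $C$. So $C$ is not used, and by (\ref{Fclassical}) neither is $D$.

Let $p\geq3(1-r)$ and $\sigma=\frac12C+\frac12F$. By (\ref{four}), $C$ and $F$ earn the same against $\sigma$, and $v(D,\sigma)-v(C,\sigma)=\frac12(a-2c)\leq0$. By rows 1, 3 and 5 of Table~\ref{tgains}, no image of $F$ earns more than $F$. Thus $(\sigma,\sigma)$ is a second NE.
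\end{proof}

\subsection{Extensions with at most nine strategies}

We now consider an arbitrary permissible set, with no assumption on $\pi_1,\pi_2$ beyond Definition~\ref{permissible}. The strategy $F$ and the maps $\rho,\kappa$ turn out to be forced.

For $d\in\{\pm1,\pm\qi,\pm\qj,\pm\qk\}$ write $q^d=dqd^{-1}$. This operation changes only the signs of some coordinates. Note that
\begin{equation}\label{conj}
\kappa q=q^{\qi},\qquad \rho q=\qi q^{\qj},\qquad \rho\kappa q=\qi q^{\qk}.
\end{equation}
The map $q\mapsto q^{\qk}$ commutes with $\tau$. Applied to both players, it therefore preserves all the distributions $P$. It also fixes the strategies $C$ and $D$. Replacing $\cS$ with its image $\cS^{\qk}$ thus changes neither permissibility nor the extended games.

\begin{proposition}\label{structure}
Let $\cS$ be a permissible set that enforces cooperation. After replacing $\cS$ with $\cS^{\qk}$ if necessary, the following hold.
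\begin{itemize}
\item[i.] $\cS$ contains $\cS_6$ and is closed under $\rho$ and $\kappa$.
\item[ii.] $P_{DC}(V,F)\leq P_{CD}(V,F)$ for every $V\in\cS$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a limiting equilibrium.} By Theorem~\ref{nash}, the extension of each PD has a NE $(\sigma,\sigma)$, and this NE is cooperative. Thus $qq'^\tau=\pm1$ for all $q,q'$ in the support of $\sigma$, which forces $\sigma$ to be pure. Take a sequence of PDs with $(r,p)\to(\frac12,\frac12)$. Since $\cS$ is finite, one strategy $q$ gives such a NE for infinitely many of them. In the limit the payoff is $\frac12+\frac12(P_{DC}-P_{CD})$. Hence $qq^\tau=\pm1$ and
\begin{equation}\label{limit}
P_{DC}(V,q)\leq P_{CD}(V,q)\qquad\text{for all }V\in\cS .
\end{equation}
In particular, $\qi q\notin\cS$ by (\ref{flip}).

\emph{Step 2: the form of $q$.} If $qq^\tau=-1$, then $q_0=0$ and $q_1=q_2$. If $qq^\tau=1$, then $q_3=0$ and $q_1=-q_2$. In the latter case (\ref{limit}) for $V=D$ reads $q_0^2\leq q_3^2$, so again $q_0=0$. In both cases $q$ is purely imaginary, $q^\tau=\pm q$ and $q_1^2=q_2^2$. Put $\lambda=q_3^2$ and $\mu=1-\lambda$. Direct multiplication gives
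\begin{equation}\label{conjugates}
\begin{aligned}
P(q,q)&=(1,0,0,0),& P(q^{\qi},q)&=(\lambda^2,\,0,\,2\lambda\mu,\,\mu^2),\\
P(q^{\qj},q)&=(\lambda^2,\,2\lambda\mu,\,0,\,\mu^2),\qquad& P(q^{\qk},q)&=((\lambda-\mu)^2,\,2\lambda\mu,\,2\lambda\mu,\,0).
\end{aligned}
\end{equation}
The distribution $P(q^d,q)$ determines $\pm q^d$. Indeed, for $0<\lambda<1$ the four distributions are distinct. For $\lambda=0$ the only coincidences correspond to $q^{\qk}=-q$ and $q^{\qi}=-q^{\qj}$. For $\lambda=1$ all four quaternions equal $\pm q$. Moreover, since $q_0=0$, every quaternion with the same squared coordinates as $q$ has the form $\pm q^d$.

\emph{Step 3: the images of $q$.} Taking $V=C$ in (\ref{iso}) shows that $\pi_2$ preserves the squared coordinates of each strategy. Taking $V'=C$ shows that $\pi_1V$ has the same squared coordinates as $\qi V$. Consequently, there are $d,g\in\{1,\qi,\qj,\qk\}$ such that, up to sign,
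\[
\pi_2q=q^d,\qquad \pi_1(q^d)=\qi q^{g}.
\]
We have $(q^d)^\tau=\pm q^{d^\tau}$. Condition (\ref{iso}) for the profile $(q,q)$ says that $(\pi_1q)(q^d)^\tau=\pm\qi$, so $\pi_1q=\pm\qi q^{d^\tau}$.

Condition (\ref{iso}) for the profile $(q^d,q)$, together with (\ref{flip}), gives $P(q^g,q^d)=P(q^d,q)$. The left side consists of the squared coordinates of $q^gq^{d^\tau}$. Conjugating this product by $d^\tau$, we see that it equals $P(q^{d^\tau g},q)$. Step 2 now yields $q^{d^\tau g}=\pm q^d$, that is, $q^g=\pm q^{d^\tau d}$.

If $d\in\{1,\qk\}$, then $d^\tau d=\pm1$ and $\qi q\in\cS$, which is impossible. Hence $d\in\{\qi,\qj\}$ and $\pi_1(q^d)=\pm\qi q^{\qk}$ belongs to $\cS$. By (\ref{flip}) and (\ref{conjugates}), inequality (\ref{limit}) for this strategy reads $(\lambda-\mu)^2\leq0$. So $\lambda=\frac12$. The strategy $q^{\qj}$ then violates (\ref{limit}), and therefore $d=\qi$.

Since $q_3\neq0$, we have $q_1=q_2$, and $q=\pm(0,\frac12,\frac12,\pm w)$. These are the quaternions of $F$ and $F^{\qk}$. After the permitted replacement we may assume that $q=F$, and (\ref{limit}) becomes assertion ii. By (\ref{conj}), we have also shown that $\kappa F\in\cS$ and that $\pi_1$ agrees with $\rho$ on $\{C,F,\kappa F\}$.

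\emph{Step 4: the permutations.} Let $V\in\cS$ and $V'\in\{C,F,\kappa F\}$. By (\ref{iso}) and Proposition~\ref{closed},
\[
P(\rho V',\pi_2V)=P(V',V)^*=P(\rho V',\kappa V).
\]
Here $\rho V'$ runs through $D,F^{-+},F^{--}$. By (\ref{FW}), the second rows of their matrices span $\mathbb{R}^3$, and so do the third rows. It follows from (\ref{moments}) that $M(\pi_2V)$ and $M(\kappa V)$ have the same first and third rows. These determine a rotation matrix, so $\pi_2V=\kappa V$.

In the same way, $P(\pi_1V,\kappa V')=P(\rho V,\kappa V')$. Here $\kappa V'$ runs through $C,F^{+-},F$, and again both the second rows and the third rows span $\mathbb{R}^3$. Hence $\pi_1V=\rho V$, which proves assertion i.
\end{proof}

Let $\cS$ be as in Proposition~\ref{structure}, and let $V\in\cS$. Since $2(P_{DC}-P_{CD})=\E s_2-\E s_1$, assertion ii takes the form
\begin{equation}\label{Z}
Z(V):=\tfrac12(-x_1+x_2-y_1+y_2)+w(x_3-y_3)\leq0 .
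\end{equation}
This also holds for each $V^{ef}$. By (\ref{signs}), $Z(V^{e+})+Z(V^{e-})=-x_1+ey_2-2wy_3$, so
\begin{equation}\label{average}
x_1+\sqrt2\,y_3\geq|y_2| .
\end{equation}
If $x_1=1$, then $y_1=0$ and $|y_2|+|y_3|\geq1$. In this case (\ref{average}) excludes $y_3<0$. Thus
\begin{equation}\label{circle}
x_1=1\quad\Longrightarrow\quad y=(0,y_2,y_3),\quad z=(0,-y_3,y_2),\quad y_3\geq0 .
\end{equation}

\begin{theorem}\label{lower}
For every permissible set with at most nine strategies there is a PD whose extension has a NE that is not cooperative. Hence the least size of a permissible set that enforces cooperation is exactly ten.
\end{theorem}

\begin{proof}
Suppose that a permissible set $\cS$ with $|\cS|\leq9$ enforces cooperation, and apply Proposition~\ref{structure}. The set $\cS\setminus\cS_6$ has at most three elements and is invariant under the four-element group generated by $\rho$ and $\kappa$. Each of its elements is therefore fixed by $\kappa$, $\rho$ or $\rho\kappa$. The strategies $C$ and $D$ are fixed by $\kappa$.

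Let $\sigma=\frac12C+\frac12F$. At the boundary point $(r,p)=(1,1)$ we have $a=b=c=\frac14$, and (\ref{v}) gives
\begin{equation}
L(V):=8v(V,\sigma)=x_1-y_2+z_3+Z(V)+w(z_1+z_2).
\end{equation}
From (\ref{FW}),
\[
L(C)=L(F)=1,\qquad L(F^{-+})=L(F^{+-})=-1,\qquad L(F^{--})=0 .
\]
We claim that $L(V)<1$ for every $V\in\cS\setminus\{C\}$ that is fixed by one of the three maps. In each case (\ref{signs}) shows which entries of $M(V)$ vanish.

\begin{itemize}
\item[i.] Let $\kappa V=V$. Then $x=(\pm1,0,0)$. If $x_1=1$, then (\ref{circle}) gives $L(V)=\frac12(1+y_2)-2wy_3$. This is less than $1$ unless $y_2=1$, that is, unless $V=C$. If $x_1=-1$, then $y_1=0$, $z=(0,y_3,-y_2)$ and $L(V)=-\frac12(1+3y_2)$. By (\ref{average}) we have $y_3>0$, so $y_2>-1$ and $L(V)<1$.

\item[ii.] Let $\rho V=V$. Then $x_2=y_2=0$ and $z=(0,\pm1,0)$. By (\ref{Z}), $L(V)\leq x_1+wz_2$, which is less than $1$ if $z_2=-1$. If $z_2=1$, then $y=z\times x=(x_3,0,-x_1)$, and (\ref{average}) gives $x_1\leq0$. So $L(V)\leq w<1$.

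\item[iii.] Let $\rho\kappa V=V$. Then $x_3=0$ and $y=(0,0,\pm1)$. By (\ref{average}), $y_3=1$. Hence $z=(x_2,-x_1,0)$ and
\[
L(V)=\left(\tfrac12-w\right)x_1+\left(\tfrac12+w\right)x_2-w\leq w<1 .
\]
\end{itemize}

At $(r,p)=(1,1)$, every strategy in $\cS\setminus\{C,F\}$ is thus strictly worse against $\sigma$ than $C$ and $F$. Since $\cS$ is finite, the same is true for every PD sufficiently close to this point. By (\ref{four}), $C$ and $F$ earn the same against $\sigma$ in every PD. So $(\sigma,\sigma)$ is a NE for these PDs. It is not cooperative, because $P_{CC}(C,F)=0$. This contradiction proves the first assertion, and the second follows from Theorem~\ref{main}.
\end{proof}

\subsection{Correlated equilibria}

A \emph{correlated equilibrium} \cite{A} is a probability distribution on $\cS\times\cS$ under which every strategy recommended to a player with positive probability is a best reply to the conditional distribution of the opponent's strategy. Every NE gives a correlated equilibrium. A strategy removed by iterated elimination of strictly dominated strategies is never recommended. The next theorem therefore shows that no choice of finite permissible set can strengthen Theorem~\ref{main} to correlated equilibria or to solvability by iterated strict dominance.

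\begin{theorem}\label{correlated}
For every finite permissible set there is a PD whose extension has a correlated equilibrium that is not cooperative.
\end{theorem}

\begin{proof}
If $\cS$ does not enforce cooperation, a NE already has this property. Otherwise we apply Proposition~\ref{structure}.

Consider the boundary point $(r,p)=(1,\frac12)$, where $a=c=\frac18$. Against $C$, a strategy $V$ earns the maximal payoff $1$ exactly when $\E s_2=x_1=1$. For such $V\in\cS$ other than $C$, formulas (\ref{v}) and (\ref{circle}) give
\[
v(V,F)-v(C,F)=\tfrac a2(y_2-1)-(a+c)wy_3<0 .
\]
Hence $C$ is the unique best reply to $\sigma_\varepsilon=(1-\varepsilon)C+\varepsilon F$ for a sufficiently small $\varepsilon>0$. By continuity this remains true for some PD with $p=\frac12$ and $r<1$. Fix this PD.

For $V\in\cS\setminus\{F\}$ we have $P_{CC}(V,F)<1$, and assertion ii of Proposition~\ref{structure} gives
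\[
u(V,F)\leq rP_{CC}+pP_{DD}+\tfrac12(P_{DC}+P_{CD})<r .
\]
So $F$ is the unique best reply to $F$.

Now assign probability $\delta(1-\varepsilon)$ to $(C,C)$, probability $\delta\varepsilon$ to each of $(C,F)$ and $(F,C)$, and the rest to $(F,F)$. A player who is recommended $C$ faces $\sigma_\varepsilon$. A player who is recommended $F$ faces $F$ with probability tending to $1$ as $\delta\to0$. For small $\delta>0$ this is a correlated equilibrium. It is not cooperative, since $(C,F)$ has positive probability.
\end{proof}

Theorem~\ref{correlated} concerns one set serving all PDs. For a particular PD the stronger conclusion may be attainable.

\begin{example}
Let $H=U\left(\arccos\left(-\frac13\right),\frac\pi2,\frac{3\pi}4\right)$, so that
\[
M(H^{ef})=\frac13\begin{pmatrix}-1&2ef&2f\\ 2f&-e&2\\ 2ef&2&-e\end{pmatrix}.
\]
The set $\{C,D,H,H^{-+},H^{+-},H^{--}\}$ is permissible by Proposition~\ref{closed}. For the standard PD (\ref{standard}), with the strategies in this order, the payoff matrix of player 1 is
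\begin{equation}
\frac19\begin{pmatrix}
27&0&18&27&18&27\\
45&9&12&24&12&24\\
18&27&27&32&27&16\\
12&24&17&21&45&33\\
18&27&7&0&23&24\\
12&24&21&13&9&9
\end{pmatrix}.
\end{equation}
Strict dominance removes, in turn, $H^{--}$ (by $H$), $C$ (by $\frac12D+\frac12H$), $D$ (by $H$), $H^{+-}$ (by $H^{-+}$) and $H^{-+}$ (by $H$). The remaining profile $(H,H)$, with the payoffs $(3,3)$, is the unique correlated equilibrium.
\end{example}

\section{Conclusions}

We asked how much can be achieved in the PD by a finite, maximally entangled EWL extension that respects relabellings of the classical game. One permissible set of ten strategies makes mutual cooperation the outcome of the only NE of every PD. In the standard PD the payoff is $3$, compared with $9/4$ for the unique equilibrium in \cite{FS} and $5/2$ for the best equal-payoff pure equilibria in \cite{FGGNS}. The set can be chosen without knowing the payoffs, and it leaves no problem of selection among NE. As in those papers, the restriction to the given set is part of the rules of the game, and the result makes no claim about players who may use all of $\mathsf{SU}(2)$.

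Among permissible sets that must serve every PD, the result is optimal in two respects. Nine strategies do not suffice, and no finite number suffices if correlated equilibria are admitted. Both impossibility proofs use the requirement of Definition~\ref{permissible} that the isomorphism of the extended games extends the classical relabelling. We have not determined whether they remain valid when the isomorphism may send classical strategies to non-classical ones. It would also be of interest to find all pairs $(r,p)$ for which some permissible extension leads to cooperation by iterated strict dominance, as happens for the standard PD.

\begin{thebibliography}{99}

\bibitem{EWL} J.~Eisert, M.~Wilkens, M.~Lewenstein, Quantum games and quantum strategies, \emph{Phys. Rev. Lett.} \textbf{83}, 3077--3080 (1999).

\bibitem{BH} S.~C.~Benjamin, P.~M.~Hayden, Comment on ``Quantum games and quantum strategies'', \emph{Phys. Rev. Lett.} \textbf{87}, 069801 (2001).

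\bibitem{FH} A.~P.~Flitney, L.~C.~L.~Hollenberg, Nash equilibria in quantum games with generalized two-parameter strategies, \emph{Phys. Lett. A} \textbf{363}, 381--388 (2007).

\bibitem{F} P.~Fr\k{a}ckiewicz, Strong isomorphism in Eisert-Wilkens-Lewenstein type quantum games, arXiv:1701.05633.

\bibitem{FS} P.~Fr\k{a}ckiewicz, M.~Szopa, Permissible extensions of classical to quantum games combining three strategies, arXiv:2404.06196 (2024).

\bibitem{EW} J.~Eisert, M.~Wilkens, Quantum games, \emph{J. Mod. Opt.} \textbf{47}, 2543--2556 (2000).

\bibitem{FGS} P.~Fr\k{a}ckiewicz, A.~Gorczyca-Goraj, M.~Szopa, Permissible four-strategy quantum extensions of classical games, arXiv:2405.07380 (2024).

\bibitem{FGGNS} P.~Fr\k{a}ckiewicz, A.~Gorczyca-Goraj, K.~Grzanka, K.~Nowakowska, M.~Szopa, Nash equilibria in four-strategy quantum game extensions of the Prisoner's Dilemma, arXiv:2411.01711 (2024).

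\bibitem{M} E.~Maskin, Nash equilibrium and welfare optimality, \emph{Rev. Econ. Stud.} \textbf{66}, 23--38 (1999).

\bibitem{N} J.~Nash, Non-cooperative games, \emph{Ann. of Math.} \textbf{54}, 286--295 (1951).

\bibitem{L} S.~E.~Landsburg, Nash equilibria in quantum games, \emph{Proc. Amer. Math. Soc.} \textbf{139}, 4423--4434 (2011); arXiv:1110.1351.

\bibitem{A} R.~J.~Aumann, Subjectivity and correlation in randomized strategies, \emph{J. Math. Econ.} \textbf{1}, 67--96 (1974).

\end{thebibliography}

\end{document}
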